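\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}[theorem]{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}

\title{\bf Which Candidate Locations Force a Dictator?\\ Deterministic Single-Facility Location in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
One facility is to be built at a point of a finite candidate set $M\subset\R^d$, $|M|\ge2$, for $n\ge 2$ agents who may be located anywhere in $\R^d$. We ask how the shape of $M$ determines what deterministic strategy-proof mechanisms can achieve. For every $M$, $d$ and $n$, we characterize the onto strategy-proof mechanisms up to ties. Each is a coordinate-wise generalized median of the agents' favourite candidates in some orthonormal basis, subject to one condition on the Voronoi diagram of $M$. A dichotomy follows. If $M$ is not a rectangular grid, the best approximation ratio for the social cost is exactly $2n-1$, and no anonymous mechanism has a bounded ratio for the social or the maximum cost. If $M$ is a grid, of any dimension, the best ratio for the social cost is $3$ for even $n$ and lies in $[3-\frac4{n+1},3]$ for odd $n$. For the maximum cost the best ratio is $3$ for every $M$, while the best anonymous ratio, in the worst case over grids, is exactly $1+2\sqrt{(n-1)/\lceil n/2\rceil}$.\\

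\noindent{\bf Keywords:}~Facility location; Social choice; Strategy-proofness; Voronoi diagram
\end{abstract}

\section{Introduction}

A town that builds a clinic usually chooses from a short list of available sites. The list is public, but the residents' locations are private. The town would like a mechanism that picks a good site and is strategy-proof (SP), so that nobody gains from a false report.

Tang, Wang, Zhang and Zhao \cite{tang2020} give two mechanisms for this problem, both group strategy-proof (GSP) and both with ratio 3 for the maximum cost. On a line, they select the favourite candidate of the leftmost agent, which treats the agents anonymously. In a general metric space, they give up anonymity and select the favourite of a fixed dictator. Some lists of sites leave no alternative. Three non-collinear sites in the plane can be ranked in all six ways, so the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite} applies to them.

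A planner, however, faces one particular list, and a worst-case list says little about it. Impossibility does not even pass to supersets: three corners of a rectangle force a dictator, while all four corners allow two independent majority votes. This leads to our question. \emph{For which candidate sets can the dictator be avoided, and what is gained by avoiding her?} We answer it for deterministic mechanisms and all finite candidate sets in Euclidean space.

\medskip\noindent\textbf{Our results.}

Throughout, there is one facility, mechanisms are deterministic, $M\subset\R^d$ is finite with $|M|\ge2$, and the $n\ge2$ agents may be anywhere in $\R^d$. We call $M$ a \emph{grid} if it is a Cartesian product of sets of reals in some orthonormal basis. The spacing need not be uniform, and collinear sets are grids.

We first describe all onto SP mechanisms, up to their behaviour at profiles where some agent is equidistant from two candidates (Theorems \ref{thm:suff} and \ref{thm:nec}). Although Euclidean preferences single out no axes, every such mechanism has an orthonormal basis in which it holds one vote for each gap between consecutive coordinate values of the candidates. The votes along an axis must be nested. The only other restriction is that, when two Voronoi neighbours are separated by more than one gap, a single agent dictates all those gaps. Since every mechanism is onto its own range, this classifies, up to ties, all SP mechanisms in $\R^d$ with finite range.

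Three classifications of candidate sets follow (Section \ref{sec:sets}). An anonymous onto SP mechanism exists if and only if $M$ is a grid. An onto GSP mechanism that is not a dictatorship up to ties exists if and only if $M$ is collinear. We also determine the sets that have some non-dictatorial onto SP mechanism. These include sets that are neither collinear nor products, such as a rectangle with a roof.

We then bound the approximation ratio for each individual $M$ (Table \ref{tab:results}). For the social cost there is no intermediate behaviour: the best ratio is at most 3 on every grid, in every dimension, and exactly $2n-1$ on every other set. For the maximum cost, the dictatorship of \cite{tang2020} is optimal on every $M$. Anonymity costs nothing on planar grids. Over all grids it raises the ratio from 3 to exactly
\[
\rho_n=1+2\sqrt{(n-1)/\lceil n/2\rceil},
\]
which exceeds 3 for $n\ge4$ and tends to $1+2\sqrt2$.

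\begin{table}[htbp]
\centering
\caption{Best ratio of a deterministic SP mechanism for a fixed finite $M\subset\R^d$. Entries marked $\dagger$ are exact for even $n$. For odd $n$ they lie in $[3-\frac4{n+1},3]$.}\label{tab:results}
\smallskip
\small
\begin{tabular}{|l|c|c|c|}
\hline
Candidate set & Social cost & Maximum cost & Maximum cost, anonymous\\
\hline
Grid of dimension $\le2$ & $3^\dagger$ & $3$ & $3$\\
\hline
Any grid & $3^\dagger$ & $3$ & $\le\rho_n$, tight on the $(n-1)$-cube\\
\hline
Not a grid & $2n-1$ & $3$ & unbounded\\
\hline
\end{tabular}
\end{table}

\smallskip\noindent\textbf{Related work.}

For candidates on a line, the tight deterministic ratio is 3, both for the social cost \cite{feldman} and for the maximum cost \cite{tang2020,walsh}. Sui and Boutilier \cite{sui} study approximate strategy-proofness with constrained locations. Linear lower bounds in general metric spaces have been derived from the Gibbard--Satterthwaite theorem \cite{meir}, most recently a tight $2n-1$ for two heterogeneous facilities \cite{kv}. Those bounds are for candidate sets chosen by an adversary, whereas ours hold for each given set. Feldman, Fiat and Golomb \cite{feldman} also show that deterministic SP mechanisms in $\R^d$ can use only the agents' rankings, and that rankings allow more mechanisms than favourites alone. Our Lemma \ref{lem:local} shows that, up to ties, onto mechanisms use only favourites.

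\paragraph{Approximation without candidate constraints.}
This line of work starts with Procaccia and Tennenholtz \cite{pt}. Gravin and Jia \cite{gj} prove that the coordinate-wise median has social-cost ratio at most $\sqrt{6\sqrt3-8}\approx1.55$ in every dimension. Rounding it to a grid and applying the triangle inequality gives about $4.1$. We obtain the tight constant 3 by a per-agent inequality, in the spirit of their relaxation of the median constraints.

\paragraph{Characterizations.}
Generalized medians go back to Moulin \cite{moulin}, and their multidimensional form to \cite{bj,bgs}. For Euclidean preferences without constraints, the continuous anonymous SP mechanisms in the plane are known \cite{kr,pss}. In higher dimensions, Jia \cite{jia} obtains a single orthonormal frame assuming unanimity, anonymity, translation equivariance and bounded individual influence. We assume a finite range and need none of the last three conditions. Tang, Yu and Zhao \cite{tyz} show that unanimous deterministic GSP mechanisms are dictatorial when every point of a strictly convex space of dimension at least two is feasible. Theorem \ref{thm:gsp} is the counterpart for finite Euclidean sets.

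\paragraph{Voting under constraints.}
Generalized medians on constrained sets, and more generally voting by issues, characterize strategy-proofness on rich domains of single-peaked preferences \cite{bmn97,bms,np}. Cartesian ranges appear for separable quadratic preferences in \cite{ppss}. In those models the axes or issues are part of the preference domain, while we have to recover them from the mechanism. Two earlier results overlap with our characterization. Barber\`a, Mass\'o and Neme \cite{bmn05} treat additive preferences over a family of subsets, which is the case $M\subseteq\{0,1\}^d$. The theorem of Aswal, Chatterji and Sen \cite{acs} on linked domains yields dictatorship for three or more planar candidates in general position. Example \ref{ex:house} resembles the mechanisms of Schummer and Vohra \cite{sv}, which are dictatorial on the cycles of a network but not on the attached trees. Our proofs use the familiar device of moving through adjacent preferences; see, e.g., \cite{carroll,cz}.

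\section{Model}

The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and the candidate set $M\subset\R^d$ is finite with $|M|\ge2$. A mechanism is a map $f:(\R^d)^n\to M$. An agent at $x_i$ has cost $\|x_i-y\|$ for outcome $y$, where the norm is Euclidean.

The mechanism is \emph{SP} if no agent can strictly lower her cost by changing her report, and \emph{GSP} if no coalition can strictly lower the cost of all its members by changing their reports. It is \emph{anonymous} if permuting the reports never changes the outcome. The two objectives are
\[
SC(\x,y)=\sum_{i\in N}\|x_i-y\|,\qquad MC(\x,y)=\max_{i\in N}\|x_i-y\|.
\]
The approximation ratio of $f$ is the worst ratio, over all profiles $\x$, between its objective value and the optimum $OPT$ over $M$. A mechanism with a bounded ratio is onto $M$, because $OPT=0$ when all agents are at one candidate.

\smallskip\noindent\textbf{Favourites and ties.}
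A \emph{bisector} is the hyperplane $H(a,b)$ of points equidistant from two distinct candidates $a,b$. Different pairs may have the same bisector. A point is \emph{generic} if it is on no bisector, and a profile is generic if all its points are. Two mechanisms agree \emph{up to ties} if they agree at every generic profile.

The \emph{favourite} $t(p)$ is the candidate nearest to $p$. To break ties, we fix a vector $u$ parallel to no bisector and prefer the candidate $y$ with larger $\langle u,y\rangle$. Then $p+\epsilon u$ is generic and $t(p+\epsilon u)=t(p)$ for all small $\epsilon>0$. A mechanism is \emph{dictatorial} if, for some $i$, it agrees with $\x\mapsto t(x_i)$ up to ties.

\smallskip\noindent\textbf{Steps and edges.}
A \emph{step} is a move between two generic points that are separated by at most one bisector. We use two elementary facts.
\begin{itemize}
\item Any two generic points are joined by a \emph{direct walk}: a sequence of steps that crosses each bisector separating them once, and crosses no other. To find one, follow a segment after perturbing its ends slightly. If both ends have the same favourite, so does every point of the walk.
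\item The points of a bisector $H$ that lie on no other bisector form a dense, relatively open subset of $H$. There are arbitrarily short steps across $H$ at each of them.
\end{itemize}
A step that changes the favourite from $a$ to $b\ne a$ is an \emph{$(a,b)$-step}. It necessarily crosses $H(a,b)$. If such a step exists, we call $(a,b)$ an \emph{edge}. Equivalently, the Voronoi cells of $a$ and $b$ share a facet. Direct walks show that the edges connect $M$.

\smallskip\noindent\textbf{Games.}
A \emph{game} is a monotone map $\chi:2^N\to\{0,1\}$ with $\chi(\emptyset)=0$ and $\chi(N)=1$. For $S$ not containing the indicated agents, and $i\neq j$, put
\[
\Delta_i\chi(S)=\chi(S\cup\{i\})-\chi(S),\qquad
\Delta_{ij}\chi(S)=\Delta_i\chi(S\cup\{j\})-\Delta_i\chi(S).
\]
Note that $\Delta_{ij}\chi=\Delta_{ji}\chi$ takes values in $\{-1,0,1\}$. Agent $i$ is \emph{pivotal} at $S$ if $\Delta_i\chi(S)=1$. She \emph{dictates} $\chi$ if $\chi(S)=1$ exactly when $i\in S$.

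A game with no dictator has at least two agents who are sometimes pivotal. Also, a game has a dictator if and only if all $\Delta_{ij}\chi$ vanish. Indeed, if they vanish then each $\Delta_i\chi$ is constant, and one of these constants is 1.

\section{Strategy-proof single-facility mechanisms}

In this section we define a family of mechanisms, prove that it contains all onto SP mechanisms up to ties, and read off which candidate sets force a dictator.

\subsection{Gap voting}

Fix an orthonormal basis. A \emph{gap} of axis $s$ is an interval $\gamma=(\alpha,\beta)$ between two consecutive values of $\{a_s:a\in M\}$, and $|\gamma|=\beta-\alpha$ is its length. Gaps of different axes are regarded as different. A point $y$ is \emph{above} $\gamma$ if $y_s\ge\beta$ and \emph{below} it if $y_s\le\alpha$. Two candidates \emph{span} $\gamma$ if they are on opposite sides of it. The \emph{midplane} of $\gamma$ is $\{p:p_s=(\alpha+\beta)/2\}$.

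\begin{mechanism}[Gap voting]\label{mech:gap}
Fix an orthonormal basis and a game $\chi_\gamma$ for each gap $\gamma$, such that
\begin{enumerate}
\item[(a)] $\chi_\gamma\ge\chi_{\gamma'}$ whenever $\gamma$ is lower than $\gamma'$ on the same axis;
\item[(b)] if an edge spans more than one gap, counting all axes, then one agent dictates the games of all the gaps it spans.
\end{enumerate}
Given $\x$, let $A_\gamma$ be the set of agents whose favourite is above $\gamma$. Output the point $y$ with
\begin{equation}\label{eq:gap}
y_s=\min_{a\in M}a_s+\sum_{\gamma\text{ a gap of axis }s}|\gamma|\,\chi_\gamma(A_\gamma),\qquad s=1,\dots,d.
\end{equation}
\end{mechanism}

We call $\chi_\gamma(A_\gamma)$ the \emph{verdict} at $\gamma$. By (a) and monotonicity, the verdicts are non-increasing along each axis. Hence $y$ is above $\gamma$ if the verdict is 1, and below $\gamma$ otherwise. Formula \eqref{eq:gap} with condition (a) is the usual generalized median. Condition (b) is what ties it to the geometry of $M$.

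\begin{theorem}\label{thm:suff}
Every gap-voting mechanism takes its values in $M$, is onto $M$, and is SP.
\end{theorem}
\begin{proof}
Consider generic profiles first. Suppose that a step of agent $i$ changes the outcome from $y$ to $y'$. It must be an $(a,b)$-step for some edge, and only verdicts at gaps spanned by $(a,b)$ can change. If there is one such gap, its verdict moves in the direction of the step, by monotonicity. If there are several, their dictator must be $i$, and all their verdicts move in the direction of the step.

In both cases $y'-y=b-a$. Moreover, $y$ is on $a$'s side and $y'$ is on $b$'s side of every spanned gap. This forces $y_s=a_s$ and $y'_s=b_s$ whenever $a_s\ne b_s$. So the points equidistant from $y$ and $y'$ form the hyperplane $H(a,b)$, and $y$ is on the side that the step leaves.

Now follow a direct walk from a true location $x_i$ to a false report. At every crossing, $x_i$ is on the side being left. Every change of outcome therefore increases the distance from $x_i$, and the false report does not help.

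Next let $y$ be the outcome at a generic profile. Formula \eqref{eq:gap} has finitely many possible values, so we can choose a generic $z$ that is strictly closer to $y$ than to any other of them. Move the agents to $z$ one at a time. The outcome remains $y$, since otherwise the agent who has just moved would gain by giving her old report. Once all agents are at $z$, formula \eqref{eq:gap} gives $t(z)$, so $y\in M$. Unanimous profiles also show that the mechanism is onto.

Finally, shifting all true and false locations by $\epsilon u$ makes them generic and changes no favourite. Letting $\epsilon\to0$ extends the conclusions to all profiles.
\end{proof}

\begin{example}\label{ex:house}
Let $M=\{(\pm1,0),(\pm1,1),(0,3)\}$. The edges are the four sides of the rectangle and the two sides of the roof. The vertical gap $(0,1)$ is spanned only by the two vertical sides, and they span nothing else. So we may give this gap the game in which every nonempty coalition wins, and let agent 1 dictate all other gaps. In words, agent 1 chooses the site, but any agent whose favourite is off the bottom row vetoes that row. This mechanism is onto, SP and not dictatorial.
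\end{example}

\subsection{There are no other mechanisms}

\begin{theorem}\label{thm:nec}
Every SP mechanism onto a finite set $M\subset\R^d$ agrees with a gap-voting mechanism up to ties.
\end{theorem}

Fix such a mechanism $f$. It is \emph{unanimous}: at a generic profile where all agents have favourite $a$, the outcome is $a$. To see this, start from any profile with outcome $a$ and move the agents to their locations one at a time. Strategy-proofness keeps the outcome at $a$.

All profiles in the rest of the proof are generic. We write $\sigma_H$ for the reflection in $H$. The \emph{effect} of an agent's step is the new outcome minus the old one.

\begin{lemma}\label{lem:reflect}
If an agent's step changes the outcome from $y$ to $y'\ne y$, then it crosses $H=H(y,y')$ from the side of $y$ to the side of $y'$. In particular $y'=\sigma_Hy$.
\end{lemma}
\begin{proof}
By strategy-proofness and genericity, the start of the step is strictly closer to $y$ than to $y'$, and its end is strictly closer to $y'$ than to $y$.
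\end{proof}

\begin{lemma}\label{lem:square}
Let agents $i\ne j$ take steps across different bisectors $H$ and $K$, with the other agents fixed. The effect of either step is the same before and after the other step. If both effects are nonzero, then $H\perp K$.
\end{lemma}
\begin{proof}
Let $y_{00},y_{10},y_{01},y_{11}$ be the four outcomes, where the first index records whether $i$ has moved and the second whether $j$ has. The first claim says that $y_{11}-y_{01}=y_{10}-y_{00}$.

Suppose one of the four effects is zero. By symmetry, assume $y_{00}=y_{01}=y$. By Lemma \ref{lem:reflect}, both $y_{10}$ and $y_{11}$ lie in $\{y,\sigma_Hy\}$. If they were different, their bisector would be $H$, whereas Lemma \ref{lem:reflect} applied to $j$ says that it is $K$. So $y_{10}=y_{11}$, and the lemma holds.

Suppose all four effects are nonzero. Then $\sigma_H$ maps the pair $(y_{00},y_{01})$ to $(y_{10},y_{11})$. Both pairs have bisector $K$, so $\sigma_HK=K$. As $K\ne H$, we get $K\perp H$. Finally, $\sigma_K$ maps $(y_{00},y_{10})$ to $(y_{01},y_{11})$, and its linear part fixes the vectors normal to $H$. Hence $y_{11}-y_{01}=y_{10}-y_{00}$.
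\end{proof}

\begin{lemma}\label{lem:local}
The outcome depends only on the agents' favourites. For each edge $(a,b)$ there is a game $\chi_{ab}$ with the following properties. If the agents in $S$ have favourite $b$ and the rest have favourite $a$, the outcome is $b$ when $\chi_{ab}(S)=1$ and $a$ otherwise. At any profile, an $(a,b)$-step of agent $i$ has effect
\begin{equation}\label{eq:effect}
\Delta_i\chi_{ab}(S)\,(b-a),
\end{equation}
where $S$ is the set of other agents on $b$'s side of $H(a,b)$.
\end{lemma}
\begin{proof}
Steps that cross no bisector have no effect, by Lemma \ref{lem:reflect}. Let $i$ step from $p$ to $p'$ across $H$. Move every other agent by a direct walk to whichever of $p,p'$ is on her side of $H$. These walks do not cross $H$, so by Lemma \ref{lem:square} they do not change the effect of $i$'s step.

If $t(p)=t(p')$, unanimity now shows that this effect is zero. Using direct walks, we conclude that the outcome depends only on favourites.

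Otherwise the step is an $(a,b)$-step. Start with all agents at $p$ and let them step to $p'$ in any order. The outcome starts at $a$ and ends at $b=\sigma_Ha$. By Lemma \ref{lem:reflect}, it stays in $\{a,b\}$ and never returns from $b$ to $a$. This defines the game $\chi_{ab}$ and proves \eqref{eq:effect}.
\end{proof}

We say that agent $i$ \emph{owns} the edge $(a,b)$ if she dictates $\chi_{ab}$. An edge with no owner is \emph{shared}. Neither notion depends on the orientation of the edge. The next lemma shows that a single shared edge determines what happens along its entire bisector.

\begin{lemma}\label{lem:wall}
Let $(a,b)$ be shared and $H=H(a,b)$. Every step across $H$ from $a$'s side is an $(a',b')$-step with $b'-a'=b-a$ and $\chi_{a'b'}=\chi_{ab}$. Moreover,
\begin{enumerate}
\item[(i)] every generic point is on the same side of $H$ as its favourite;
\item[(ii)] every candidate is at distance at least $\|b-a\|/2$ from $H$.
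\end{enumerate}
\end{lemma}
\begin{proof}
Take any $i\ne j$ and $S\subseteq N\setminus\{i,j\}$. Let $i$ take an $(a,b)$-step and let $j$ take the given step. Place $S$ on $b$'s side of $H$ and the remaining agents on $a$'s side. With the notation of Lemma \ref{lem:square}, formula \eqref{eq:effect} for agent $i$ gives
\[
y_{11}-y_{10}-y_{01}+y_{00}=\Delta_{ij}\chi_{ab}(S)\,(b-a).
\]
This is nonzero for some choice of $i,j,S$. So the given step sometimes has an effect, and it is an $(a',b')$-step for some edge. Computing the same expression by \eqref{eq:effect} for agent $j$, we obtain
\[
\Delta_{ij}\chi_{ab}(S)\,(b-a)=\Delta_{ij}\chi_{a'b'}(S)\,(b'-a')\qquad\text{for all }i,j,S.
\]
The vectors $b-a$ and $b'-a'$ point in the same direction, and the coefficients lie in $\{-1,0,1\}$. Hence the two vectors are equal, and the two games have the same second differences. In particular, neither game has a dictator.

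It follows that $\Delta_i\chi_{ab}(S)-\Delta_i\chi_{a'b'}(S)$ does not depend on $S$. If it were nonzero, $i$ would always be pivotal in one of the games and would dictate it. So it is zero for every $i$, and the games are equal.

For (i), suppose a candidate $c$ were the favourite of generic points on both sides of $H$. A direct walk between them would cross $H$ without changing the favourite, which we have just excluded. Since $c$ is the favourite of all points near $c$, claim (i) follows.

For (ii), let $z\in H$ be on no other bisector. A short step across $H$ at $z$ shows that a candidate nearest to $z$ is some $a'$ as above, which is at distance $\|b-a\|/2$ from $H$. So no candidate is closer than $\|b-a\|/2$ to $z$. Such points $z$ are dense in $H$.
\end{proof}

We call the bisector of a shared edge a \emph{wall}. Choose a positive side for each wall $H$. By Lemma \ref{lem:wall}, the edges with bisector $H$, oriented towards that side, have a common vector $v_H$ and a common game $\chi_H$. Let $V_i$ be the linear span of the vectors $b-a$ over all edges $(a,b)$ owned by $i$.

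\begin{lemma}\label{lem:orth}
\begin{enumerate}
\item[(i)] Any two walls are parallel or orthogonal.
\item[(ii)] $V_i\perp V_j$ for $i\ne j$.
\item[(iii)] For every wall $H$ and agent $i$, either $v_H\in V_i$ or $v_H\perp V_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $H,K$ be non-parallel walls. Each of their games has at least two agents who are sometimes pivotal. So there are $i\ne j$ such that $i$ is pivotal at some set in $\chi_H$ and $j$ is pivotal at some set in $\chi_K$. The first set prescribes a side of $H$ for every agent other than $i$. The second prescribes a side of $K$ for every agent other than $j$. Since $H$ and $K$ are not parallel, we can meet all these prescriptions while $i$ steps across $H$ and $j$ steps across $K$. Both effects are then nonzero, and Lemma \ref{lem:square} gives $H\perp K$.

\smallskip
For the other two parts, fix any generic $\x_{-i}$ and define, for generic $p$,
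\[
g_i(p)=f(p,\x_{-i})-\sum_{H\text{ a wall}}\chi_H(S_H)\,v_H,
\]
where $S_H$ is the set of agents on the positive side of $H$ in the profile $(p,\x_{-i})$. By Lemmas \ref{lem:local} and \ref{lem:wall}, an $(a,b)$-step changes $g_i$ by $b-a$ if $i$ owns $(a,b)$. Every other step leaves $g_i$ unchanged.

\smallskip
(ii) Take an edge owned by $i$ and an edge owned by $j$. An owner's step along her edge always has a nonzero effect. So if the two bisectors differ, they are orthogonal by Lemma \ref{lem:square}.

Suppose both bisectors equal $H$, with normal $\nu$. By the case just treated, every edge owned by $i$ whose bisector is not $H$ is orthogonal to $\nu$. Hence $\langle\nu,g_i\rangle$ is constant on each side of $H$. The edge owned by $i$ shows that the two constants differ, and the edge owned by $j$ shows that they are equal. So this case does not occur.

\smallskip
(iii) Suppose both alternatives fail. Then $i$ owns an edge $(a,b)$ whose bisector $K$ is not orthogonal to $H$, and $K\ne H$ by Lemma \ref{lem:wall}. There is also a vector $w\perp V_i$ with $\langle w,v_H\rangle\ne0$. The bisectors of all edges owned by $i$ are invariant under translation along $w$. A direct walk therefore shows that $g_i(p+\lambda w)=g_i(p)$ whenever both points are generic.

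Let $z\in K$ be the crossing point of an $(a,b)$-step. Choose either side of $H$, and choose $\lambda$ so that $z+\lambda w$ is strictly on that side. After perturbing $z$ within $K$, neither $z$ nor $z+\lambda w$ lies on a bisector other than $K$. A short $(a,b)$-step at $z$ then translates to a step across $K$ at $z+\lambda w$. The translated step changes $g_i$, so it belongs to an edge owned by $i$, and it always has a nonzero effect when $i$ takes it.

By Lemma \ref{lem:square}, while $i$ is there, no step of another agent across $H$ has an effect, wherever the remaining agents are. The side of $H$ was arbitrary, so no agent other than $i$ is ever pivotal in $\chi_H$. This contradicts the fact that $\chi_H$ has no dictator.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
\emph{The basis.} By Lemma \ref{lem:orth}, there is an orthonormal basis in which every $v_H$ is parallel to an axis and every $V_i$ is spanned by basis vectors. For each axis $s$, at most one agent owns edges $(a,b)$ with $a_s\ne b_s$.

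\emph{The games.} Let $\gamma$ be a gap. Some edge spans it, since the edges connect $M$. Orient all edges spanning $\gamma$ from below to above. We claim that they have the same game, which we take as $\chi_\gamma$.

If they are all owned, they have the same owner. Otherwise one of them is shared, and hence parallel to the axis of $\gamma$. By Lemma \ref{lem:wall}(ii) it spans only $\gamma$, so its wall is the midplane of $\gamma$. By Lemma \ref{lem:wall}(i), the steps of every edge spanning $\gamma$ cross this wall, so all these edges have the same game. This proves the claim. We have also seen that an edge spanning several gaps is owned, which gives condition (b).

\emph{The formula.} Formula \eqref{eq:gap} with these games agrees with $f$ at unanimous profiles. It also changes by the same vector as $f$ at every step. This is clear for steps that keep the favourite and for steps along owned edges. For a shared edge spanning $\gamma$, it follows from \eqref{eq:effect}, because by Lemma \ref{lem:wall}(i) the set $A_\gamma$ consists of the agents above the wall. Hence $f$ is given by \eqref{eq:gap} at every generic profile.

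\emph{Condition (a).} Let $\gamma=(\alpha,\beta)$ and $\gamma'=(\beta,\beta')$ be consecutive gaps of axis $s$, and suppose that $\chi_\gamma(S)=0$ and $\chi_{\gamma'}(S)=1$. The two games differ, so one of the gaps is spanned by a shared edge $(a,b)$, oriented upwards. In the profiles below, all favourites have $s$-th coordinate in $[\alpha,\beta']$. Thus the verdicts on axis $s$ are 1 below $\gamma$ and 0 above $\gamma'$.

Case 1: $(a,b)$ spans $\gamma$. Give the agents of $S$ a favourite with $s$-th coordinate $\beta'$, and let the others take $(a,b)$-steps one at a time. The verdict at $\gamma'$ stays 1. At some step the verdict at $\gamma$ turns from 0 to 1, and the $s$-th coordinate of the outcome moves from $\beta'-|\gamma|$ to $\beta'$. This is not a reflection in the midplane of $\gamma$, contradicting Lemma \ref{lem:reflect}.

Case 2: $(a,b)$ spans $\gamma'$. Give the agents outside $S$ a favourite with $s$-th coordinate $\alpha$, and let the agents of $S$ take $(b,a)$-steps one at a time. The verdict at $\gamma$ stays 0. At some step the $s$-th coordinate of the outcome moves from $\alpha+|\gamma'|$ to $\alpha$. This is not a reflection in the midplane of $\gamma'$, again a contradiction.
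\end{proof}

\subsection{Candidate sets that avoid a dictator}\label{sec:sets}

On a grid $M=B_1\times\dots\times B_d$, the favourite of a point is found by rounding each coordinate to a nearest value in $B_s$. A step crosses at most one midplane, so every edge spans exactly one gap and condition (b) is empty. Giving every gap the game ``$|S|>n/2$'' yields the following mechanism.

\begin{mechanism}[Grid median]\label{mech:median}
For a grid $M$, let $y_s$ be the $\lceil n/2\rceil$-th smallest of the numbers $t(x_1)_s,\dots,t(x_n)_s$, for each axis $s$. Output $y$.
\end{mechanism}

\begin{lemma}\label{lem:grid}
If $M$ has a gap-voting mechanism in which no gap has a dictator, then $M$ is a grid in the basis of that mechanism.
\end{lemma}
\begin{proof}
By (b), every edge spans exactly one gap, so its bisector is the midplane of that gap. Whether $t(p)$ is above a gap $\gamma$ can therefore change only when $p$ steps across the midplane of $\gamma$. Looking at points near candidates, we see that for generic $p$, the favourite $t(p)$ is above $\gamma$ exactly when $p$ is above the midplane. Thus $t(p)$ is the coordinate-wise rounding of $p$ to the sets $B_s=\{a_s:a\in M\}$. Every point of $B_1\times\dots\times B_d$ arises in this way, and so belongs to $M$.
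\end{proof}

\begin{theorem}\label{thm:anon}
An anonymous SP mechanism onto $M$ exists if and only if $M$ is a grid. In particular, if $M$ is not a grid, no anonymous SP mechanism has a bounded ratio for either objective.
\end{theorem}
\begin{proof}
On a grid, Mechanism \ref{mech:median} is anonymous, and it is onto and SP by Theorem \ref{thm:suff}. Conversely, apply Theorem \ref{thm:nec} to an anonymous onto SP mechanism. The value $\chi_\gamma(S)$ can be read from the outcome at any generic profile with $A_\gamma=S$, so it depends only on $|S|$. As $n\ge2$, no gap has a dictator, and Lemma \ref{lem:grid} applies.
\end{proof}

\begin{theorem}\label{thm:nondict}
A non-dictatorial SP mechanism onto $M$ exists if and only if, in some orthonormal basis, one of the following holds:
\begin{enumerate}
\item[(i)] the axes split into two groups so that $M=M'\times M''$ with $|M'|,|M''|\ge2$;
\item[(ii)] the lowest gap of some axis is spanned only by edges that span no other gap.
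\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), let agent 1 choose the component in $M'$ and agent 2 the component in $M''$. Under (ii), give that gap the game in which every nonempty coalition wins, and let agent 1 dictate all other gaps. Both mechanisms are onto, SP and non-dictatorial.

Conversely, consider a gap-voting mechanism. If the lowest or the highest gap of some axis has no dictator, then (b) gives (ii), after reversing that axis if necessary. Otherwise, (a) implies that on each axis a single agent dictates all gaps. If this is the same agent on all axes with gaps, the mechanism is dictatorial. If not, group the axes by dictator. The range $M$ is then the product of its projections on these groups, which gives (i).
\end{proof}

\begin{theorem}\label{thm:gsp}
A non-dictatorial GSP mechanism onto $M$ exists if and only if $M$ is collinear.
\end{theorem}
\begin{proof}
If $M$ lies on a line, each agent ranks the candidates as her projection on that line does. So the leftmost-agent mechanism of \cite{tang2020}, applied to the projections, is GSP, onto and non-dictatorial.

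Now let $M$ be non-collinear and $f$ be onto and GSP. We claim that steps of two agents $i\ne j$ across different bisectors $H,K$ never both have a nonzero effect. Suppose they do. Reversing steps if necessary, assume that $i$ steps towards $j$'s side of $H$ and $j$ steps towards $i$'s side of $K$. Let $z$ be the point where $i$'s step crosses $H$. In the notation of Lemma \ref{lem:square}, Lemma \ref{lem:reflect} gives
\[
\|z-y_{11}\|=\|z-y_{01}\|<\|z-y_{00}\|.
\]
Shortening $i$'s step around $z$ changes no outcome, so we may assume that at its start she strictly prefers $y_{11}$ to $y_{00}$. The same holds for $j$. The two agents then gain by jointly reporting the ends of their steps. This proves the claim.

By the claim and Lemma \ref{lem:orth}(ii), at most one agent owns edges. By the claim and the construction in the proof of Lemma \ref{lem:orth}(i), all walls are parallel.

Suppose that $(a,b)$ is a shared edge, with wall $H$. Take a candidate $c$ off the line $ab$. Far out on $H$, in the direction of the component of $c-a$ orthogonal to $b-a$, the candidate $c$ is closer than $a$ and $b$. So Lemma \ref{lem:wall} gives an $(a',b')$-step across $H$ for which $a'-a=b'-b$ is nonzero and orthogonal to $b-a$.

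A direct walk from a point with favourite $a$ to a point with favourite $a'$ stays on $a$'s side of $H$. It must contain a step along an edge that is not parallel to $b-a$. This edge is not shared, so it is owned by the unique owner $i$. Using $b$ and $b'$, we find such a step on the other side of $H$ as well. By the claim, no agent other than $i$ is ever pivotal in $\chi_H$, a contradiction. Hence one agent owns all edges, and $f$ is dictatorial by \eqref{eq:effect}.
\end{proof}

\section{Approximation ratios for a given candidate set}

We now turn to the two objectives. Put $q=\lceil n/2\rceil$.

Both upper bounds for Mechanism \ref{mech:median} use the following notation. Let $y$ be its outcome and $y^*$ an optimal candidate, and set
\[
w=(y^*-y)/2,\qquad z_i=y^*-x_i .
\]
Agent $i$ has cost $\|z_i\|$ under $y^*$ and cost $\|2w-z_i\|$ under $y$. Reverse axes so that every $w_s\ge0$, and let $I_i=\{s: z_{i,s}\ge w_s>0\}$.

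For either orientation of axis $s$, at least $q$ agents have $t(x_i)_s\le y_s$. If $w_s>0$, each of them satisfies $x_{i,s}\le (t(x_i)_s+y^*_s)/2\le y^*_s-w_s$. Therefore
\begin{equation}\label{eq:cover}
\text{every $s$ with $w_s>0$ belongs to at least $q$ of the sets $I_1,\dots,I_n$.}
\end{equation}

\subsection{Social-cost objective}

\begin{theorem}\label{thm:scub}
On every grid, in every dimension, Mechanism \ref{mech:median} is anonymous, SP, and has ratio at most $3$ for the social cost.
\end{theorem}
\begin{proof}
Only the ratio remains to be shown. We may assume $y\ne y^*$ and scale so that $\|w\|=1$. Put $\theta_i=\sum_{s\in I_i}w_s^2$. We claim that
\begin{equation}\label{eq:agent}
\|2w-z_i\|\le3\|z_i\|+2-4\theta_i .
\end{equation}
By \eqref{eq:cover} we have $\sum_i\theta_i\ge n/2$, so summing \eqref{eq:agent} over the agents proves the theorem.

Write $r=\|z_i\|$ and $\theta=\theta_i\in[0,1]$. The coordinates in $I_i$ contribute at least $\theta$ both to $r^2$ and to $\langle w,z_i\rangle$. In particular $r\ge\sqrt\theta\ge\theta$. Applying Cauchy--Schwarz to the other coordinates,
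\[
\langle w,z_i\rangle\ge\theta-\sqrt{(1-\theta)(r^2-\theta)}\ge2\theta-r,
\]
where the last inequality holds because $(r-\theta)^2-(1-\theta)(r^2-\theta)=\theta(r-1)^2\ge0$. Hence
\[
\|2w-z_i\|^2\le(r+2)^2-8\theta=(3r+2-4\theta)^2-8(r-\theta)(r+1-2\theta).
\]
The numbers $r-\theta$, $r+1-2\theta$ and $3r+2-4\theta$ are all nonnegative, so \eqref{eq:agent} follows.
\end{proof}

The lower bounds apply the two-candidate instance familiar from the line \cite{feldman} to a suitable gap.

\begin{theorem}\label{thm:sc}
If $M$ is not a grid, the best social-cost ratio of a deterministic SP mechanism is exactly $2n-1$. If $M$ is a grid, it is $3$ for even $n$ and lies in $[3-\frac4{n+1},3]$ for odd $n$.
\end{theorem}
\begin{proof}
The upper bound for grids is Theorem \ref{thm:scub}. The bound $2n-1$ is the standard one for a dictatorship. If $y=t(x_1)$, then agent 1 pays at most $\|x_1-y^*\|$, and $\|y-y^*\|\le2\|x_1-y^*\|\le2\,OPT$. So each of the other $n-1$ agents loses at most $2\,OPT$ relative to $y^*$.

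For the lower bounds, let $f$ be SP with a bounded ratio. It is onto, so Theorem \ref{thm:nec} applies. Fix a gap $\gamma$. Among the pairs of candidates spanning $\gamma$, let $a,b$ be a closest one, with distance $D$ and midpoint $m$. Every other candidate is at distance more than $D/2$ from $m$. Otherwise it would be closer than $D$ to both $a$ and $b$, and it spans $\gamma$ with one of them.

Suppose $Q\ne\emptyset$ is a coalition such that the outcome is on $a$'s side of $\gamma$ when the agents in $Q$ have favourite $a$ and the others have favourite $b$. Place $Q$ at a generic point near $m$ with favourite $a$, and the others at a generic point near $b$. The outcome is at distance at least $D/2$ from $m$ and at least $D$ from $b$. As the two points approach $m$ and $b$, comparison with the candidate $b$ shows that the ratio is at least
\[
\frac{|Q|D/2+(n-|Q|)D}{|Q|D/2}=\frac{2n}{|Q|}-1 .
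\]

If $M$ is not a grid, Lemma \ref{lem:grid} provides a gap with a dictator, and we take $|Q|=1$. For a grid, take any gap and split $N$ into parts of sizes $q$ and $n-q$, with favourites $a$ and $b$. The outcome is on the side of one of the parts. After exchanging the names $a,b$ if necessary, that part serves as $Q$. The ratio is then at least $2n/q-1$, which equals $3$ for even $n$ and $3-\frac4{n+1}$ for odd $n$.
\end{proof}

\subsection{Maximum-cost objective}

Tang \emph{et al.} \cite{tang2020} prove that a dictatorship has ratio at most 3 for the maximum cost in every metric space. They also prove a lower bound of 3 using two candidates on a line. The characterization lets us carry their instance over to any $M$.

\begin{theorem}\label{thm:mc}
For every finite $M\subset\R^d$ with $|M|\ge2$, the best maximum-cost ratio of a deterministic SP mechanism is exactly $3$.
\end{theorem}
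\begin{proof}
Let $f$ be SP with a bounded ratio, and apply Theorem \ref{thm:nec}. Let $a,b$ be a closest pair of candidates, with distance $D$ and midpoint $m$. As above, all other candidates are farther than $D/2$ from $m$, so $(a,b)$ is an edge.

Split $N$ into two nonempty parts, with favourites $a$ and $b$. By Lemma \ref{lem:local} the outcome is $a$ or $b$. Say it is $a$, and let $Q$ be the part with favourite $a$. Place $Q$ at a generic point near $m$ with favourite $a$, and the others at a generic point near $z=b+(b-a)/2$.

Whatever the favourite of the latter point is, monotonicity of the games keeps the outcome $y$ on $a$'s side of every gap spanned by $(a,b)$. Hence $|z_s-y_s|\ge\frac32|b_s-a_s|$ for every $s$, and $\|z-y\|\ge3D/2$. The candidate $b$ is at distance $D/2$ from both $m$ and $z$. Passing to the limit gives a ratio of at least 3.
\end{proof}

It remains to find the price of anonymity. By Theorem \ref{thm:anon}, only grids need to be considered.

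\begin{theorem}\label{thm:mcub}
For the maximum cost, Mechanism \ref{mech:median} has ratio at most $\rho_n=1+2\sqrt{(n-1)/q}$ on every grid, and at most $3$ on every grid of dimension at most two.
\end{theorem}
\begin{proof}
Fix an agent $k$. Let $J=\{s:w_s>0\}\setminus I_k$, and let $w_J$ be $w$ with the coordinates outside $J$ set to zero. For $s\notin J$ we have $|2w_s-z_{k,s}|\le|z_{k,s}|$. For $s\in J$ we have $|2w_s-z_{k,s}|\le|z_{k,s}|+2w_s$. So the cost of agent $k$ is at most
\[
\|z_k\|+2\|w_J\|\le OPT+2\|w_J\|.
\]
By \eqref{eq:cover}, each $s\in J$ belongs to $I_i$ for at least $q$ agents $i\ne k$. Thus
\[
q\|w_J\|^2\le\sum_{i\ne k}\|z_i\|^2\le(n-1)\,OPT^2,
\]
which gives the first bound.

If the grid has dimension at most two, then $|J|\le2$. Since $2q>n-1$, some agent $i\ne k$ has $J\subseteq I_i$. Then $\|w_J\|\le\|z_i\|\le OPT$, which gives the second bound.
\end{proof}

\begin{theorem}\label{thm:mclb}
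For $M=\{0,2\}^{n-1}\subset\R^{n-1}$, every anonymous deterministic SP mechanism has maximum-cost ratio at least $\rho_n$.
\end{theorem}
\begin{proof}
Assume that the ratio is bounded. As in the proof of Theorem \ref{thm:anon}, the mechanism is gap voting up to ties, with games that depend only on $|S|$. By (b), every edge of the cube is parallel to an axis, so the basis is the standard one up to order and signs.

Each axis has a single gap. If its game has value 1 on sets of size $q$, then any $q$ agents can force the coordinate to be 2. Otherwise, since $n-q\le q$, any $q$ agents can force it to be 0. By the symmetries of the cube, we may assume that any $q$ agents can force the value 0 on every axis.

For $i\le n-1$, let $x_{i,s}=1$ if $s\in\{i,\dots,i+q-1\}$ modulo $n-1$, and $x_{i,s}=2$ otherwise. Let every coordinate of $x_n$ equal $2+\sqrt{q/(n-1)}$. All agents are at distance $\sqrt q$ from the candidate $(2,\dots,2)$.

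Perturb this profile to a generic one in which the coordinates equal to 1 become slightly smaller. On every axis, $q$ agents now favour 0, so the outcome is the origin. Its distance from $x_n$ tends to $2\sqrt{n-1}+\sqrt q=\rho_n\sqrt q$ as the perturbation vanishes.
\end{proof}

\section{Conclusion}

For one facility, finitely many Euclidean candidates and deterministic mechanisms with a bounded ratio, anonymity is compatible with strategy-proofness exactly on grids, and with group strategy-proofness exactly on collinear sets. On a set that is not a grid, non-dictatorial mechanisms may exist, but none improves on a dictatorship for either objective.

The proofs use the finiteness of $M$ and the freedom of agents to be anywhere in $\R^d$. It would be interesting to treat feasible regions, as Walsh \cite{walsh} does on the line, and agents confined to a bounded area. We also leave open the exact social-cost ratio on grids for odd $n$, and the corresponding classification for randomized mechanisms.

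\end{document}
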